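# Conformal filters that never loosen: monotonicity versus conditional validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal filters delete a language model's low-confidence claims, using a cutoff calibrated on annotated responses. If an auditor finds another hallucination among those responses, the filter should not become more permissive. Split conformal filters have this monotonicity property. The conditionally valid filter of Cherian, Gibbs and Candès does not, and we ask whether any method can have both. First, we prove a rigidity theorem. For overlapping groups or polynomial features, a monotone method with exact validity must ignore every calibration score whose features differ from those of the test point. The same holds for arbitrary features if the method is shift equivariant. Second, we construct a monotone, exactly valid and informative method for continuous features in $\mathbb R^d$. With Gaussian features, its conditional coverage error has order $n^{-2/(d+4)}$. We prove that this rate is optimal even in a correctly specified linear model, where the non-monotone filter attains $n^{-1/2}$. We also give lower bounds for approximately valid methods.

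## 1 Introduction

Conformal inference can attach a factuality guarantee to the output of a large language model. Mohri and Hashimoto [12] split a response into claims and delete those whose confidence falls below a cutoff. Each calibration response is scored by the largest confidence given to one of its false claims, and the cutoff is a quantile of these scores. Cherian, Gibbs and Candès [4] replace this quantile by the augmented quantile regression of Gibbs et al. [7]. Their guarantee holds across overlapping topics and, more generally, against every function in a chosen linear class.

Annotations are rarely final. An auditor may recheck suspicious responses, or mark unresolved claims as false. Both actions raise calibration scores. They are harmless for split conformal prediction, however the responses were selected, because a sample quantile is nondecreasing in each score.

The situation in [4] is different. To train confidence scores, that paper differentiates the cutoff with respect to the calibration scores. The derivative is $\Phi(X_{n+1})^\top\Phi_B^{-1}$, where $\Phi_B$ is the feature matrix of an optimal basis. When the class contains an intercept, these numbers are the barycentric coordinates of the test point, and some can be negative. In the example of Section 4, discovering more false claims lowers the cutoff from $0.8$ to $0.1$.

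Is this behavior an artifact of quantile regression, or does conditional validity force it?

### 1.1 Summary of contributions

We consider all randomized cutoff rules that treat the calibration points symmetrically. A rule is *monotone* if raising calibration scores never lowers its cutoff. For an exactly valid rule, this is equivalent to remaining valid under every conservative revision of the annotations (Proposition 1).

Our first result is a **rigidity theorem** (Theorem 1). For group indicators, polynomial features and normalized embeddings, a monotone exact rule cannot share information between different feature values. At a new feature value it must delete all claims or keep all claims. Shift equivariance forces the same conclusion for any features, even for the class spanned by $1$ and $x$.

Our second result gives **lower bounds** for the remaining rules (Theorem 2). An informative monotone exact rule has conditional coverage error at least of order $n^{-2/(d+4)}$, even when the score is independent of the features. Relaxing exactness has limited value. With $O(\log n)$ overlapping groups, some group's coverage must be wrong by order $1/\sqrt{\log n}$.

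Our third result is a method, **diffusion conformal prediction**, that attains the rate $n^{-2/(d+4)}$ (Theorem 3). It is monotone, and it is exactly valid in finite samples for every exchangeable distribution.

Section 2 gives background, Section 3 states the results, and Section 4 applies them to the function classes of [4]. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Conditional conformal filters

Let $Z_i=(X_i,S_i)$ record the features $X_i\in\mathcal X\subseteq\mathbb R^d$ and the score $S_i\in\mathbb R$ of response $i$. We absorb the feature map into $X_i$, so the function class consists of all affine functions of $x$. Write $N=n+1$ for the test index and $p=1-\alpha\in(0,1)$ for the target level.

A *rule* is a measurable acceptance probability $a(x,s;z_1,\dots,z_n)\in[0,1]$ that is nonincreasing in $s$ and symmetric in $z_1,\dots,z_n$. With an independent uniform seed $U$, it outputs
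$$\hat C=\{s:a(X_N,s;Z_{1:n})>U\},\qquad \hat\tau=\sup\hat C\in[-\infty,\infty].$$
The filter deletes the claims whose confidence lies in $\hat C$. Its output is factual whenever $S_N\in\hat C$.

Given $N$ data points, let $a_i=a(z_i;z_{-i})$ be the acceptance probability when point $i$ is treated as the test point. Define
$$\operatorname{Gap}(f)=\mathbb E\big[f(X_N)\,(\mathbf 1\{S_N\in\hat C\}-p)\big].$$
A rule is *exact* if $\operatorname{Gap}(f)=0$ for every affine $f$ and every i.i.d. law with integrable features. It is *shift equivariant* if adding a constant to all $N$ scores leaves every $a_i$ unchanged.

The randomized rule of [4, 7] sets $a_i=p-\eta_i$, where
$$\eta\in\arg\max\Big\{\sum_{i\le N}\eta_is_i:\ -\alpha\le\eta_i\le p,\ \sum_{i\le N}\eta_i(1,x_i)=0\Big\}.\tag{1}$$
We break ties by minimum norm. This is the dual of quantile regression, and the resulting rule is exact and shift equivariant.

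### 2.2 Impossibility results, label noise and positive operators

Distribution-free coverage conditional on a continuous feature requires uninformative sets [2, 10, 18]. A recent treatment is [16]. Finite-dimensional guarantees avoid that obstruction [7], and subsequent work studies their conditional coverage [11] and risk control on overlapping groups [1]. We show that monotonicity restores the obstruction. Localized methods such as [8] use nonnegative weights, but their guarantees under covariate shift are approximate. We know of no earlier informative monotone rule that is exact for continuous linear features, and no earlier lower bound for such rules.

Einbinder et al. [6] show that split conformal prediction remains valid when i.i.d. label noise makes scores stochastically larger. Our revisions may depend on the whole calibration set. Bassett [3] studied monotonicity together with equivariance for location estimators.

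Our lower bounds borrow an idea from approximation theory. Korovkin [9] controls a positive linear operator by its action on $1$, $x$ and $x^2$, since these functions span $(x-x_0)^2$. Shisha and Mond [14] made this quantitative. We apply the idea to the derivative of a nonlinear rule and combine it with a Cramér–Rao argument. Our construction uses the discrete maximum principle for finite elements [5] and the comparison argument for M-functions [13].

## 3 Methods

### 3.1 Monotone rules and conservative annotation

A rule is *monotone* if $a(x,s;z_{1:n})$ is nondecreasing in each calibration score. A *revision* is a measurable map of the calibration set that fixes its features and weakly raises its scores.

**Proposition 1.** *An exact rule is monotone if and only if its coverage of the true test score is at least $p$ under every i.i.d. law and every revision. In that case, $\operatorname{Gap}(f)\ge0$ after revision for every nonnegative affine $f$, even if the revision also depends on the test point.*

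One monotone exact rule runs randomized split conformal prediction separately at each feature value. Often no rule can pool more data than this.

**Theorem 1.** *Consider a monotone exact rule. Assume that either*

1. *every point of $\mathcal X$ is an extreme point of its convex hull, or*
2. *the rule is shift equivariant.*

*Then $a(x,s;z_{1:n})$ does not depend on any score $s_j$ with $x_j\ne x$. If $x\notin\{x_1,\dots,x_n\}$, it does not depend on $s$ either, and so $\hat C\in\{\emptyset,\mathbb R\}$.*

The proof also applies to the level-adaptive guarantee of [4], in which $p$ is replaced by a fixed function $1-\alpha(x)$.

### 3.2 The price of monotonicity

We measure conditional coverage error by
$$\operatorname{Err}=\mathbb E\Big[\omega(X_N)\,\big|\mathbb P(S_N\in\hat C\mid X_N,Z_{1:n})-p\big|\Big],\qquad\omega(x)=1+\|x\|^2 .$$
For bounded features, the weight affects only constants.

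A coin flip between $\emptyset$ and $\mathbb R$ has $\operatorname{Err}=0$, so we also need a measure of informativeness. Put
$$V=\mathbb P(S_N\in\hat C\mid X_N,Z_{1:n},U),\qquad \nu=\mathbb E[V(1-V)].$$
For an exact rule, $\nu=\alpha(1-\alpha)-\operatorname{Var}(V)$. The coin flip has $\nu=0$, while the true conditional quantile has $\nu=\alpha(1-\alpha)$.

Exactness remains distribution-free, but we assess accuracy in the model
$$S=\mu(X)+\xi,$$
where $\xi$ is independent of $X$ and has distribution function $\Lambda(y)=(1+e^{-y})^{-1}$. For a fixed law of $X$, let $\mathcal Q$ be the family
$$\mu(x)=\theta+\beta^\top x+\gamma\|x\|^2,\qquad\theta\in[0,1],\quad\beta\in[0,d^{-1/2}]^d,\quad\gamma\in[0,1/d].$$
Let $\mathcal Q_1$ be the linear subfamily $\gamma=0$, and $\mathcal Q_0$ the constant subfamily $\beta=0,\gamma=0$. The following benchmark is a standard consequence of quantile regression theory.

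**Proposition 2.** *If $X\sim\mathcal N(0,I_d)$, rule (1) satisfies $\operatorname{Err}=O(n^{-1/2})$ and $\nu\to\alpha(1-\alpha)$, uniformly over $\mathcal Q_1$.*

To treat approximately valid rules, define
$$G=\sup_{\mathcal Q}\ \max\big\{|\operatorname{Gap}(f)|:f\in\{1,x^{(1)},\dots,x^{(d)},\|x\|^2/d\}\big\}.$$

**Theorem 2.** *Fix $\nu_0>0$ and consider a monotone rule. In (a) and (b), let $X$ have a bounded density and a finite second moment. The constant $c>0$ depends only on $d$, $\nu_0$ and the density bound.*

*(a) If the rule is exact and $\nu\ge\nu_0$ on $\mathcal Q_0$, then*
$$\sup_{\mathcal Q_0}\operatorname{Err}\ge c\,n^{-2/(d+4)}.$$

*(b) If $\nu\ge\nu_0$ on $\mathcal Q$, then*
$$G\ge c\,n^{-2/d}\qquad\text{and}\qquad\sup_{\mathcal Q}\operatorname{Err}\ge c\,(nG^{d/2})^{-1/2}.$$

*(c) Let $X$ be uniform on $\{-1,1\}^d$, with $d\ge16\log n$. If $\nu\ge\nu_0$ on $\mathcal Q$, then*
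$$\sup_{\mathcal Q}\ \max_{k,\pm}\big|\mathbb P(S_N\in\hat C\mid X_N^{(k)}=\pm1)-p\big|\ \ge\ \frac{\nu_0-n^{-1/2}}{10\sqrt d}.$$

Part (b) says that a monotone rule with validity error $G$ effectively uses only $nG^{d/2}$ calibration points. In part (c), randomized split conformal prediction ignores the groups and has error at most $1/(4\sqrt d)$, because $\Lambda'\le1/4$. An informative monotone rule can improve on it only by a constant factor, whereas rule (1) has error zero.

### 3.3 Diffusion conformal prediction

When one score rises, that point loses acceptance probability. Exactness and monotonicity require the lost probability to pass to other points without moving its barycenter. A symmetric random walk transports mass in this way. We therefore fit a threshold on a grid and equate the excess coverage at each node with the net inflow of such a walk. Mass that leaves the grid is assigned to outlying data points.

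Fix $L\ge2$, $\sigma>0$ and $0<\kappa<1/(d+2)$. Set $h=n^{-\kappa}$, choose $b\in(2,1/\kappa-d)$, and define $r$ by $e^{-r^2/2}=h^b$. Let
$$I=\{t\in h\mathbb Z^d:\|t\|\le r\}.$$
Write $t'\sim t$ if $\|t'-t\|_\infty=h$, and let $\partial I$ be the set of nodes outside $I$ with a neighbor in $I$. With $\phi$ the standard Gaussian density, put
$$w_t=h^d\phi(t),\qquad B_t(x)=\prod_{k\le d}\big(1-|x^{(k)}-t^{(k)}|/h\big)_+,\qquad\psi(y)=\Lambda(y/\sigma).$$
Set $C_0=2^{d+1}L$ and $\lambda=C_0/\sigma$.

Call point $i\le N$ *inner* if $B_t(x_i)>0$ for some $t\in I$, and *outer* otherwise. Extend $u\in\mathbb R^I$ by zero to the other nodes, and write $u(x)=\sum_tu_tB_t(x)$. For $t\in I\cup\partial I$, define
$$(\Delta u)_t=\lambda\sum_{t'\sim t}(w_{t'}u_{t'}-w_tu_t),$$
$$R_t(u)=(\Delta u)_t-\frac1N\sum_{i\text{ inner}}B_t(x_i)\big[\psi(u(x_i)-\Lambda(s_i))-p\big].\tag{2}$$

As in (1), we impute the test score and treat all $N$ points symmetrically.

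**Step 1: check the features.** Let $O_1,\dots,O_J$ be unit balls centered at a $1$-net of the sphere of radius $r+4$, with $J=O(r^d)$. Call the features *regular* if each $O_j$ contains at least $\frac N{2L}\int_{O_j}\phi$ of them and, for all $t\in I\cup\partial I$,
$$Nw_t/C_0\le\sum_iB_t(x_i)\le\#\{i:B_t(x_i)>0\}\le C_0Nw_t.\tag{3}$$
If they are not regular, set every $a_i=p$ and stop.

**Step 2: fit the threshold.** Solve $R_t(\hat u)=0$ for all $t\in I$. For inner points, set
$$a_i=\psi(\hat u(x_i)-\Lambda(s_i)).$$

**Step 3: assign the outflow.** Select one data point from each $O_j$. Write each $t\in\partial I$ as a convex combination of the selected features, using the weights of minimum norm. Average over all selections. This gives probability vectors $(\pi_{ti})_i$ on the outer points with $\sum_i\pi_{ti}x_i=t$. For outer points, set
$$a_i=p+N\sum_{t\in\partial I}\pi_{ti}R_t(\hat u).$$

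Let $\mathcal M_L$ consist of the models $S=\mu(X)+\xi$ in which $X$ has density between $\phi/L$ and $L\phi$, and $\mu\in C^2$ satisfies $|\mu(0)|,\ \|\nabla\mu(0)\|,\ \sup_x\|\nabla^2\mu(x)\|\le L$.

**Theorem 3.** *Fix $d,\alpha,L,\kappa$ and $\nu_0<\alpha(1-\alpha)$. For sufficiently small fixed $\sigma$ and all sufficiently large $n$, Steps 1–3 define a monotone exact rule. Uniformly over $\mathcal M_L$, it satisfies*
$$\nu\ge\nu_0,\qquad\operatorname{Err}\le C\big(h^2+(nh^d)^{-1/2}\big),$$
*and $|\operatorname{Gap}(f)|\le C_fh^2$ for every polynomial $f$.*

With Gaussian features, $\mathcal Q\subset\mathcal M_2$. Taking $\kappa=1/(d+4)$ and applying Theorem 2(a) gives the optimal rate.

**Corollary 1.** *Let $X\sim\mathcal N(0,I_d)$ and $0<\nu_0<\alpha(1-\alpha)$. With the infimum taken over monotone exact rules that have $\nu\ge\nu_0$ on $\mathcal Q_1$,*
$$\inf\ \sup_{\mathcal Q_1}\operatorname{Err}\ \asymp\ n^{-2/(d+4)}.$$

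This is Stone's rate for estimating a twice differentiable regression function [15]. In terms of rates, a monotone exact rule gains nothing from the linearity of the model.

For $1/(d+4)\le\kappa<1/(d+2)$, the method has $G=O(h^2)$ and $\operatorname{Err}=O((nh^d)^{-1/2})$. The trade-off in Theorem 2(b) is therefore sharp throughout this range.

## 4 Examples

**Overlapping topics.** Take two topics. Suppose that calibration responses in exactly one topic have score $0.5$, and those in neither have score $0.2$. Let each of these three cells contain at least $1/\min(\alpha,p)$ responses, and let the test prompt be the only one in both topics.

The constraints in (1) force the sums of $\eta$ over the three cells to be $-\eta_N$, $-\eta_N$ and $\eta_N$. The objective is $\eta_N(s_N-0.8)$, so the cutoff is $0.8$. Now an audit finds false claims of confidence $0.9$ in the responses belonging to neither topic. The objective becomes $\eta_N(s_N-0.1)$, and the cutoff falls to $0.1$.

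Group indicators are vertices of a cube. By Theorem 1, every monotone exact rule handles this prompt by a coin flip that ignores all scores.

**Biographies.** The fixed-level biography experiments in [4] use cubic polynomials in the page-view count $v$. Every point $(v_0,v_0^2,v_0^3)$ is extreme, since $(v-v_0)^2$ is affine in these features and vanishes only there. A monotone exact filter is thus uninformative at every view count absent from the calibration set, whatever the sample size.

## 5 Limitations

Diffusion conformal prediction establishes an optimal rate, but its constants are large and we have not tested it empirically. Its exactness is distribution-free. Its accuracy bound requires a feature density comparable to a Gaussian.

The method also retains some randomization: $\operatorname{Var}(V)$ can be made smaller than any fixed constant, at the cost of a larger $C$. We do not prove that $\mathbb E|V-p|$ can attain the rate of Corollary 1. We also do not match Theorem 2(b) for $G$ of order $n^{-2/(d+2)}$ or smaller.

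Finally, Proposition 1 is qualitative. A revision that cannot see the test prompt may cause only a small loss of coverage.

## A Additional details about exact rules

**Lemma 1.** *A rule is exact if and only if, for all data $z_1,\dots,z_N$ and all affine $f$,*
$$\sum_{i\le N}f(x_i)(a_i-p)=0.\tag{4}$$
*In that case its guarantee holds for all exchangeable data with integrable features.*

*Proof.* Let $H(z_1,\dots,z_N)$ denote the left side. It is symmetric, and $\mathbb EH=N\operatorname{Gap}(f)$ under exchangeability. This proves sufficiency.

For necessity, sample i.i.d. from $\sum_iq_i\delta_{z_i}$. Then $\mathbb EH$ is a homogeneous polynomial in $q$ that vanishes on the simplex, and hence identically. Its coefficient of $q_1\cdots q_N$ is $N!\,H(z_1,\dots,z_N)$. ∎

### A.1 Proof of Proposition 1

For a monotone rule, a revision can only enlarge $\hat C$. This gives both coverage claims.

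Conversely, suppose that $a(z;z'_{1:n})<a(z;z_{1:n})$, where $z'_{1:n}$ raises the scores of $z_{1:n}$. Consider the revision that replaces $z_{1:n}$ by $z'_{1:n}$ and leaves every other sample unchanged. Under $P=(1-\delta)\delta_z+\frac\delta n\sum_j\delta_{z_j}$, its coverage is
$$p+P^n(\{z_{1:n}\})\,\mathbb E_P\big[a(Z;z'_{1:n})-a(Z;z_{1:n})\big].$$
This is less than $p$ for small $\delta>0$. ∎

### A.2 Proof of Theorem 1

Fix $N$ data points and raise $s_j$ by $c>0$. Let $\delta_i$ be the resulting change in $a_i$. Monotonicity gives $\delta_i\ge0$ for $i\ne j$, and (4) gives
$$\sum_i\delta_i=0,\qquad\sum_i\delta_i(x_i-x_j)=0.\tag{5}$$
We claim that $\delta_i=0$ whenever $x_i\ne x_j$.

In case 1, a failure of the claim would, by (5), express $x_j$ as a convex combination of points of $\mathcal X$ different from it.

In case 2, let $W(s)=\sum_i\|x_i\|^2a_i$. By (5),
$$W(s+ce_j)-W(s)=\sum_i\delta_i\|x_i-x_j\|^2\ge0.$$
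Thus $W$ is nondecreasing in every coordinate. Shift equivariance now gives
$$W(s)\le W(s+ce_j)\le W(s+c\mathbf 1)=W(s).$$
Every term $\delta_i\|x_i-x_j\|^2$ therefore vanishes, proving the claim.

Taking $i=N$ gives the first conclusion. If $x_N$ differs from all calibration features, take $j=N$. Then $\delta_i=0$ for $i\le n$, and (5) gives $\delta_N=0$. ∎

### A.3 Proof of Proposition 2

Let $\tau^*(x)=\mu(x)+\Lambda^{-1}(p)$ and $o_i=\mathbf 1\{S_i\le\tau^*(X_i)\}$. Lower half-lines are nested, so every rule satisfies $\mathbb E|V-p|=\mathbb E|a_N-o_N|$. Hence
$$\operatorname{Err}\le\mathbb E[\omega(X_N)|a_N-o_N|],\qquad|\nu-\alpha(1-\alpha)|\le\mathbb E|a_N-o_N|.\tag{6}$$

Write $\bar x=(1,x)$, and write the primal quantile regression fit on all $N$ points as $\tau^*(x)+\hat v^\top\bar x$. For $v\in\mathbb R^{d+1}$, let $W_v$ be the set of $(x,s)$ with $s$ weakly between $\tau^*(x)$ and $\tau^*(x)+v^\top\bar x$. Let $W'_v$ be the subset on which both inequalities are strict and $|v^\top\bar x|\ge\|v\|/2$. Gaussianity and the positive, bounded logistic density give
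$$\mathbb P(W'_v)\ge c\min(1,\|v\|),\qquad\mathbb E[\omega\mathbf 1_{W_v}]\le C\min(1,\|v\|).$$

By complementary slackness, $a_i=o_i$ outside $W_{\hat v}$, while $|a_i-o_i|=1$ on $W'_{\hat v}$. Moreover, $\hat v^\top\bar X_i(a_i-o_i)\ge0$ for every $i$. Summing and using (4), we obtain
$$\frac1N\sum_i\mathbf 1\{Z_i\in W'_{\hat v}\}\le2\Big\|\frac1N\sum_i\bar X_i(o_i-p)\Big\|.$$
The right side has expectation $O(n^{-1/2})$.

For a VC-subgraph class with square-integrable envelope, the expected uniform deviation of empirical means is $O(n^{-1/2})$ [17, Theorems 2.6.7 and 2.14.1]. Applied to $\{\mathbf 1_{W'_v}\}$, this gives $\mathbb E\min(1,\|\hat v\|)=O(n^{-1/2})$. Applied to $\{\omega\mathbf 1_{W_v}\}$, it then gives
$$\mathbb E\frac1N\sum_i\omega(X_i)|a_i-o_i|=O(n^{-1/2}).$$
Exchangeability and (6) finish the proof. ∎

## B Details of the lower bounds

Let $\zeta_j=\tanh(\xi_j/2)$, the score function for a logistic location parameter. These variables are independent, centered and bounded by one. Given the features, the derivative of the mean of a bounded statistic $H$ with respect to the location of $S_j$ is $\mathbb E[H\zeta_j\mid X_{1:N}]$. This derivative is nonnegative if $H$ is nondecreasing in $S_j$.

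Define the conditional coverage deviation
$$g=\mathbb P(S_N\in\hat C\mid X_N,Z_{1:n})-p=\mathbb E_U\Lambda(\hat\tau-\mu(X_N))-p.$$
For a monotone rule, $g$ is nondecreasing in every calibration score.

We work in $\mathcal Q_0$ for part (a) and in $\mathcal Q$ otherwise. Suprema are over that family, and $\bar{\mathbb E}$ also averages uniformly over its parameters. Put
$$D=\bar{\mathbb E}\sum_{j\le n}\|X_N-X_j\|^2g\,\zeta_j,\qquad m(\rho)=n\,\mathbb P(\|X_N-X_1\|\le\rho).$$
The quantity $D$ measures how far the influence of a calibration score reaches. The first lemma shows that validity limits this reach.

**Lemma 2.** *In $\mathcal Q$, we have $D\le8d^{3/2}G$. For an exact rule in $\mathcal Q_0$, we have $D\le2\sup\operatorname{Err}$.*

*Proof.* By conditioning, we may replace $g$ by $a_N-p$ in the definition of $D$. We may then include $j=N$, whose term is zero. Expanding the square gives
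$$\mathbb E\sum_{j\le N}\|X_N-X_j\|^2(a_N-p)\zeta_j=\partial_\theta\operatorname{Gap}(\|x\|^2)-2\sum_k\partial_{\beta_k}\operatorname{Gap}(x^{(k)})+\partial_\gamma\operatorname{Gap}(1).$$
Finite second moments justify differentiation under the expectation.

In $\mathcal Q$, integrate each derivative in its own parameter. This yields $D\le2dG+4d^{3/2}G+2dG\le8d^{3/2}G$. For an exact rule, the last two terms of the identity vanish. Integrate the first over $\theta$ and use $|\operatorname{Gap}(\|x\|^2)|\le\operatorname{Err}$. ∎

The second lemma shows that an informative rule must draw its influence from somewhere.

**Lemma 3.** *Suppose that the rule is monotone and $\nu\ge\nu_0$ throughout the family. For all $\rho>0$ and all positive $\epsilon\ge\sup\operatorname{Err}$,*
$$\nu_0\le2\sup|\operatorname{Gap}(1)|+\sqrt{m(\rho)}+D/\rho^2,\tag{7}$$
$$\tfrac34\nu_0\le2\epsilon+\epsilon\sqrt{m(\rho)/\nu_0}+D/\rho^2.\tag{8}$$

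*Proof.* Let $T$ be continuously differentiable with $0\le T'\le1$. The parameter $\theta$ enters $\mathbb ET(g)$ through the law of the calibration scores and through $\mu(X_N)$. Since $\Lambda'=\Lambda(1-\Lambda)$,
$$\partial_\theta\mathbb ET(g)=\sum_{j\le n}\mathbb E[T(g)\zeta_j]-\mathbb E[T'(g)V(1-V)].$$

Split the sum according to whether $\|X_N-X_j\|\le\rho$. The sum of the $\zeta_j$ over nearby points has second moment at most $m(\rho)$, so we bound their contribution by Cauchy–Schwarz. For distant points, note that both $T(g)$ and $g-T(g)$ are nondecreasing in $S_j$. Hence
$$0\le\mathbb E[T(g)\zeta_j\mid X_{1:N}]\le\mathbb E[g\zeta_j\mid X_{1:N}],$$
and their averaged contribution is at most $D/\rho^2$. Averaging over the parameters gives
$$\bar{\mathbb E}[T'(g)V(1-V)]\le2\sup|\mathbb ET(g)|+\big(m(\rho)\,\bar{\mathbb E}\,T(g)^2\big)^{1/2}+D/\rho^2.$$

Taking $T(y)=y$ proves (7).

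For (8), take $T(y)=\delta\tanh(y/\delta)$ with $\delta=\epsilon/\nu_0$. Then $|T(y)|\le\min(|y|,\delta)$ and $1-T'(y)\le|y|/\delta$. Since $\mathbb E|g|\le\epsilon$, the left side is at least $\nu_0-\epsilon/(4\delta)=3\nu_0/4$. Also $|\mathbb ET(g)|\le\epsilon$ and $\mathbb ET(g)^2\le\epsilon^2/\nu_0$. ∎

### B.1 Proof of Theorem 2

A bounded density gives $m(\rho)\le Cn\rho^d$.

(a) Take any positive $\epsilon\ge\sup\operatorname{Err}$ and set $\rho^2=8\epsilon/\nu_0$. Lemma 2 and (8) give
$$\nu_0/2\le2\epsilon+C\sqrt n\,\epsilon^{1+d/4}.$$
Thus $\epsilon\ge cn^{-2/(d+4)}$.

(b) Take any positive $G'\ge G$ and set $\rho^2=32d^{3/2}G'/\nu_0$, so that $D/\rho^2\le\nu_0/4$. Inequality (7) gives
$$3\nu_0/4\le2G'+C\big(n(G')^{d/2}\big)^{1/2}.$$
Hence $G\ge cn^{-2/d}$. Now take $G'=G$ in (8) to obtain
$$\nu_0/2\le\epsilon\big(2+C(nG^{d/2})^{1/2}\big).$$
Since $nG^{d/2}$ is bounded below, the second claim follows.

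(c) Take $\rho^2=d$. Hoeffding's inequality gives
$$m(\rho)=n\,\mathbb P\big(\operatorname{Bin}(d,\tfrac12)\le d/4\big)\le ne^{-d/8}\le1/n.$$
By Lemma 2 and (7), $\nu_0\le n^{-1/2}+10\sqrt d\,G$. Here $\|x\|^2/d=1$. Also, $\operatorname{Gap}(1)$ and $\operatorname{Gap}(x^{(k)})$ are the half-sum and half-difference of the coverage errors on the two groups $\{x^{(k)}=\pm1\}$. So $G$ is at most the largest group error. ∎

## C Details of the diffusion procedure

This appendix proves Theorem 3. Constants may depend on $d,\alpha,L,\kappa,b,\sigma$, but not on $n$, which we take to be large.

Since $r=O(\sqrt{\log(1/h)})$, every factor $r^Ce^{Cr}$ is $h^{-o(1)}$. Neighboring weights in $I\cup\partial I$ have ratio $1+O(hr)=1+o(1)$. Comparing grid cubes with a spherical shell gives
$$\sum_{t:\,|\|t\|-r|\le h\sqrt d}w_t\le Ch^{b+1}r^{d-1}.\tag{9}$$
For an inner point, only nodes in $I\cup\partial I$ have $B_t(x_i)>0$. Therefore
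$$\sum_{t\in I\cup\partial I}f(t)B_t(x_i)=f(x_i)\quad\text{for every affine }f.\tag{10}$$

### C.1 Existence and comparison

**Lemma 4.** *There is a constant $K\ge|\psi^{-1}(p)|+1$ with the following properties for regular features and arbitrary scores.*

1. *Step 2 has a unique solution, and it lies in $[-K,K]^I$.*
2. *Each $\hat u_t$, and each $R_t(\hat u)$ with $t\in\partial I$, is nondecreasing in every score.*
3. *For every $u\in[-K,K]^I$,*
$$\sum_{t\in I}\omega(t)w_t|\hat u_t-u_t|\le C\sum_{t\in I}\omega(t)|R_t(u)|.\tag{11}$$

*Proof.* Write $\psi_i'=\psi'(u(x_i)-\Lambda(s_i))\in(0,1/(4\sigma)]$. For $t'\in I$ and $t\sim t'$, condition (3) and the choice of $\lambda$ give
$$\frac{\partial R_t}{\partial u_{t'}}=\lambda w_{t'}-\frac1N\sum_iB_t(x_i)B_{t'}(x_i)\psi_i'\ge0.\tag{12}$$
All other off-diagonal derivatives vanish. Since $\sum_t(\Delta u)_t=0$, equation (10) gives
$$\sum_{t\in I\cup\partial I}\frac{\partial R_t}{\partial u_{t'}}=-\frac1N\sum_iB_{t'}(x_i)\psi'_i<0.\tag{13}$$

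*Existence.* Let $u\equiv K$ on $I$ and fix $t\in I$. Then $(\Delta u)_t\le CKhr\,w_t$ and $u(x_i)\ge KB_t(x_i)$. By (3), the term subtracted in (2) is at least
$$w_t\Big(\frac\alpha{C_0}-C_0\sup_{0\le y\le1}y\,[1-\psi(Ky-1)]\Big).$$
The supremum tends to zero as $K\to\infty$. Fixing a large $K$ and then taking $n$ large gives $R_t(u)\le0$.

At $u\equiv-K$, we have $(\Delta u)_t\ge-CKhr\,w_t$, and the subtracted term is at most
$$w_t\Big(-\frac p{C_0}+C_0\sup_{0\le y\le1}y\,\psi(-Ky)\Big).$$
The same choice of constants gives $R_t(u)\ge0$.

By (12), $R_t\le0$ on the whole face $u_t=K$ of the box, and $R_t\ge0$ on the opposite face. The Poincaré–Miranda theorem gives a zero in the box.

*Comparison.* For any $u,u'$, integration along the segment between them gives
$$R(u')-R(u)=-A(u'-u)\quad\text{on }I.$$
By (12) and (13), the matrix $A$ has nonpositive off-diagonal entries and positive column sums. Removing the boundary rows only increases those sums. It follows that $Av\ge0$ implies $v\ge0$: otherwise, summing $(Av)_t$ over $\{t:v_t<0\}$ would give a negative number. This proves uniqueness.

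Each $R_t$ is nondecreasing in the scores. If $\hat u'$ solves the system for higher scores, then $R(\hat u')\le0=R(\hat u)$ on $I$ at the original scores. Hence $\hat u'\ge\hat u$. Applying (12) to $t\in\partial I$ completes part 2.

*Stability.* On the box, $\psi_i'\ge c$. By (3) and (13), column $t'$ of $A$ then sums to at least $cw_{t'}$. It has at most $3^d$ nonzero entries, each of size $O(w_{t'})$. Since $\omega(t)/\omega(t')=1+O(h)$ for neighbors,
$$\sum_{t\in I}\omega(t)A_{tt'}\ge c'\omega(t')w_{t'}.$$
The sign pattern of $A$ gives $|(Av)_t|\ge\sum_{t'}A_{tt'}|v_{t'}|$. Multiply by $\omega(t)$, sum over $t$, and take $v=\hat u-u$ to obtain (11). ∎

### C.2 Monotonicity and exactness

Regularity depends symmetrically on the features and not on the scores. Both properties are immediate for irregular features, so assume regularity.

We first check Step 3. For any unit vector $v$, some ball $O_j$ lies in the half-space $\{x:v^\top x\ge r+2\}$. The convex hull of every selection therefore contains the ball of radius $r+2$, which contains $\partial I$. The selected points have norm at least $r+3$ and are outer.

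Each ball contains at least $cNh^be^{-5r}$ points. A point's weight is at most its probability of being selected, so
$$\pi_{ti}\le CJe^{5r}/(Nh^b).$$
By (3) and Lemma 4, $|R_t(\hat u)|\le Cw_t$. With (9), this gives
$$|a_i-p|\le Ch\,r^{2d}e^{5r}=o(1)$$
for outer points. Hence all $a_i$ lie in $[0,1]$.

For any function $f$, the definitions give
$$\begin{aligned}\frac1N\sum_if(x_i)(a_i-p)={}&\frac1N\sum_{i\text{ inner}}\Big(f(x_i)-\sum_tf(t)B_t(x_i)\Big)(a_i-p)\\&+\lambda\sum_{t\in I}w_t\hat u_t\sum_{t'\sim t}\big(f(t')-f(t)\big)\\&+\sum_{t\in\partial I}R_t(\hat u)\Big(\sum_i\pi_{ti}f(x_i)-f(t)\Big).\end{aligned}\tag{14}$$
The second line is $\sum_tf(t)(\Delta\hat u)_t$ after summation by parts. For affine $f$, the three lines vanish by (10), the symmetry of the neighbors, and $\sum_i\pi_{ti}x_i=t$, respectively. Thus (4) holds.

By Lemma 4, each $a_i$ is nondecreasing in $s_j$ for $j\ne i$. Since $\sum_ia_i=Np$, it follows that $a_j$ is nonincreasing in $s_j$. The construction commutes with permutations of the points. It therefore defines a monotone rule, and Lemma 1 shows that this rule is exact.

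### C.3 Accuracy

Fix a law in $\mathcal M_L$. For $t\in I\cup\partial I$, we have $Nw_t\ge cnh^{d+b}$, which is a positive power of $n$. The expected count in each $O_j$ also grows polynomially. Moreover,
$$\mathbb EB_t(X)\ge(1-o(1))w_t/L,\qquad\mathbb P(B_t(X)>0)\le(1+o(1))2^dLw_t.$$
Chernoff's inequality and a union bound show that the features are regular with probability at least $1-e^{-n^c}$.

*A population solution.* Define $Q(y)$ by
$$\mathbb E\,\psi\big(Q(y)-\Lambda(y+\xi)\big)=p.$$
Then $Q(y)\in[\psi^{-1}(p),\psi^{-1}(p)+1]$. On this range, the derivative of the left side with respect to $Q$ is bounded below. Implicit differentiation shows that $Q'$ and $Q''$ are bounded. Consequently, $q(x)=Q(\mu(x))$ satisfies
$$|q|\le K,\qquad\|\nabla q\|\le C\sqrt\omega,\qquad\|\nabla^2q\|\le C\omega.$$
Put $u^*_t=q(t)$ for $t\in I$, and $a_i^*=\psi(q(X_i)-\Lambda(S_i))$. By construction, $\mathbb E[a_i^*\mid X_i]=p$.

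*Its residual.* Suppose that $t$ and all its neighbors lie in $I$. In a Taylor expansion of $\phi q$ around $t$, the linear terms cancel, so
$$|(\Delta u^*)_t|\le Ch^2\omega(t)w_t.$$
On the support of $B_t$, Taylor's theorem and (10) give $|u^*(x)-q(x)|\le Ch^2\omega(t)$. The variables $B_t(X_i)(a_i^*-p)$ are independent and centered, with variance at most $Cw_t$. Hence
$$\mathbb E|R_t(u^*)|\le Ch^2\omega(t)w_t+C\sqrt{w_t/N}.$$
For the remaining nodes of $I$, use $\mathbb E|R_t(u^*)|\le Cw_t$ and (9). The Riemann sums of $\omega^2\phi$ and $\omega\sqrt\phi$ are bounded, so
$$\mathbb E\sum_{t\in I}\omega(t)|R_t(u^*)|\le C\varepsilon_n,\qquad\varepsilon_n=h^2+(nh^d)^{-1/2}.\tag{15}$$

*Conditional coverage.* For regular features, (3) gives
$$\frac1N\sum_i\omega(X_i)|\hat u(X_i)-u^*(X_i)|\le C\sum_{t\in I}\omega(t)w_t|\hat u_t-u_t^*|.$$
A point with $\|X_i\|\le r-1$ is inner and satisfies
$$|a_i-a_i^*|\le C|\hat u(X_i)-u^*(X_i)|+Ch^2\omega(X_i).$$
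The other points contribute at most $\mathbb E[\omega(X)\mathbf 1\{\|X\|>r-1\}]\le h^{b-o(1)}=o(h^2)$. Irregular features contribute $o(h^2)$ by Cauchy–Schwarz. Combining (11), (15) and exchangeability gives
$$\mathbb E\big[\omega(X_N)|a_N-a_N^*|\big]\le C\varepsilon_n.\tag{16}$$
Since $\mathbb E[a_N^*\mid X_N,Z_{1:n}]=p$, we conclude that $\operatorname{Err}\le C\varepsilon_n$.

*Polynomial test functions.* Take expectations in (14). Irregular features contribute zero. By Taylor's theorem and Gaussian moment bounds, the first two lines are $O(h^2)$. By (9), the third is at most $h^{b+1-o(1)}$ in absolute value. Thus $|\operatorname{Gap}(f)|\le C_fh^2$.

*Informativeness.* Use $\tau^*$ and $o_N$ from Appendix A.3, and set
$$\tilde a=\psi\big(\Lambda(\tau^*(X_N))-\Lambda(S_N)\big).$$
Given $X_N$, the difference $a_N^*-\tilde a$ has constant sign, and both $a_N^*$ and $o_N$ have mean $p$. Hence $\mathbb E|a_N^*-\tilde a|\le\mathbb E|o_N-\tilde a|$. The triangle inequality gives
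$$\mathbb E|a_N^*-o_N|\le2\,\mathbb E\,e_\sigma(\mu(X)),$$
where
$$e_\sigma(y)=\mathbb E\,\Lambda\Big(-\frac{|\Lambda(y+\Lambda^{-1}(p))-\Lambda(y+\xi)|}{\sigma}\Big).$$

As $\sigma\downarrow0$, the bounded continuous functions $e_\sigma$ decrease to zero. By Dini's theorem, the convergence is uniform on compact sets. The laws of $\mu(X)$ are uniformly tight over $\mathcal M_L$. We can therefore fix $\sigma$ so that
$$\mathbb E|a_N^*-o_N|\le\tfrac12\big(\alpha(1-\alpha)-\nu_0\big)$$
throughout $\mathcal M_L$. Equations (6) and (16) then give $\nu\ge\nu_0$ for all large $n$. This completes the proof of Theorem 3. ∎
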